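# Counting Hypotheses in Trackable Weak Models with Transient Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak model is a directed graph whose nodes emit colors, and a hypothesis is a path that explains an observed color sequence. Chilenski, Cybenko, Dekine, Kumar and Raz showed that a strongly-connected trackable model has boundedly many hypotheses, and proposed a formula for the bound. We show that the formula fails, and that the exact maximum on $N\ge4$ nodes is $\lfloor N^2/4\rfloor$. We then drop strong connectivity. Every model with boundedly many hypotheses has at most $14^N$ of them, even when the colors are on the edges. This sharpens the recent $2^{O(N)}$ bound of Kiefer, Mazowiecki, Ryzhikov and Wiśniewski for finitely ambiguous automata, and we also raise their lower bound from $\Omega((1+\sqrt2)^N)$ to $\Omega(2.54^N)$. For single-colored weak models in which each path meets $o(N)$ components containing more than one color, we determine the exact exponential rate: the maximum is $2^{N+o(N)}$.

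## 1. Introduction

Suppose that an agent walks on a known directed graph, and that an observer sees only a color at each step. A tracker that discards no possibility must account for every path that agrees with the observations. Such a graph is a *weak model*, the paths are its *hypotheses*, and the model is *trackable* if their number grows at most polynomially with time [2]. This paper asks how large that number can be in terms of the number $N$ of nodes.

Chilenski et al. [1] proved that the number of hypotheses is bounded in every strongly-connected trackable model. Many models with transient nodes are bounded too, and in automata theory they are called *finitely ambiguous*. Weber and Seidl [3] characterized them and proved the bound $5^{N/2}N^N$. Kiefer, Mazowiecki, Ryzhikov and Wiśniewski [4] recently improved this to $2^{O(N)}$ and gave edge-colored examples with $\Omega((1+\sqrt2)^N)$ hypotheses. Their aim was the order of the exponent, and the resulting base is large. On a chain of one-node components their general estimate [4, Eq. (1)] grows like $512^N$, and their separate estimate for such chains grows like $72^N$.

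We prove the bound $14^N$ for all bounded models. We lower the base to $3+\sqrt3<4.74$ when all components have one node, and construct models of that kind with base greater than $2.54$. For the single-colored models of [1] we reach the optimal base $2$, provided each path meets $o(N)$ components that contain more than one color.

Our general upper bound builds on the recursion of [4]. That recursion classifies paths by the sets reachable in the first and last components, cuts each class at a few times, and recurses at a middle component. We turn it into an explicit code and make each part of the code cheaper. One saving comes from a trade-off between forward and backward reachable sets, which Indzhev and Kiefer [5] used to complement unambiguous automata. Another comes from ordering nodes by seniority, a device familiar from the determinization of Büchi automata [6].

Section 2 fixes notation, and Section 3 settles the strongly-connected case. Section 4 constructs the code. Section 5 derives the bound $14^N$ and extends it to all trackable models. Section 6 treats single-colored models, Section 7 treats models whose only cycles are loops, and Section 8 summarizes.

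## 2. Background: Weak Models and Bounded Growth

A *weak model* $G$ is a finite directed graph on $N$ nodes, with loops allowed, in which each node has a nonempty set of colors. It is *single-colored* if each node has exactly one color. A *hypothesis* for $Y_1,\dots,Y_t$ is a path with $t$ nodes whose $i$th node has color $Y_i$. Paths may repeat nodes. Let $n_G(t)$ be the largest number of hypotheses for a sequence of length $t$, and let $n_G^*=\sup_t n_G(t)$. The model is *trackable* if $n_G(t)=O(t^d)$ for some $d$, and *bounded* if $n_G^*<\infty$.

In an *edge-colored model* each edge has a set of colors instead. Here $n_G(t)$ is the largest number of $t$-node paths labeled by one word of length $t-1$. A weak model becomes edge-colored when each edge receives the colors of its head. This cannot decrease $n_G(t)$, and it increases it by at most a constant factor. Upper bounds for bounded edge-colored models therefore apply to bounded weak models. They also bound the ambiguity of finitely ambiguous automata with $N$ states, after useless states are removed. Unless stated otherwise, models are edge-colored.

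A *component* is a strongly connected component. We write $p\xrightarrow{z}q$ if a path labeled $z$ leads from $p$ to $q$. A pair of distinct nodes $(p,q)$ is *pumpable* if $p\xrightarrow{z}p$, $p\xrightarrow{z}q$ and $q\xrightarrow{z}q$ for some word $z$. We use three known facts.

**(F1)** In a trackable model, two nodes of one component are joined by at most one path with a given label. Otherwise a return path would produce two closed paths with the same base point and label, and hence exponential growth.

**(F2)** A model is bounded if and only if it has no pumpable pair [3].

**(F3)** If $\mathcal A$ and $\mathcal B$ are families of subsets of an $m$-element set, both closed under taking subsets, then $|\mathcal A||\mathcal B|\le 2^m|\mathcal A\cap\mathcal B|$ [7].

## 3. The Exact Bound for Strongly-Connected Models

In a single-colored weak model, let $K$ be the size of the largest color class. Let $M_v$ be the largest number of out-neighbors of $v$ that share a color. Theorem 5 of [1] asserts that a strongly-connected trackable model has at most $1+\sum_v(M_v-1)$ hypotheses from a known start, and at most $K$ times as many in general. The argument counts each branching node once. However, a hypothesis can return to that node and branch again while its earlier branches are still alive.

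The bounds $K$ from a known start and $K^2$ in general follow at once from (F1). For the exact bound in terms of $N$ we use a theorem of Huang and Zhan [8]. It states that a digraph on $n$ vertices, with loops allowed, has at most $\lfloor (n+1)^2/4\rfloor$ arcs if no two distinct walks have the same ends and the same length.

**Theorem 1.** *A strongly-connected trackable single-colored weak model on $N\ge4$ nodes has $n_G^*\le\lfloor N^2/4\rfloor$. For every $N\ge4$, equality holds for some model with $\sum_v(M_v-1)=1$.*

*Proof.* By (F1), a hypothesis is determined by its two ends. If the first and last observed colors differ, the ends lie in disjoint sets, so there are at most $N^2/4$ hypotheses.

Suppose that these colors agree, and that $n$ nodes have this color. Form a digraph on these nodes with one arc for each hypothesis. By (F1) it satisfies the Huang–Zhan condition, which gives the bound when $n\le N-1$. If $n=N$, then (F1) forces $G$ to be a simple cycle, and $n_G^*=N\le\lfloor N^2/4\rfloor$.

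For equality, take a cycle $v_1\to\dots\to v_N\to v_1$ and add a loop at $v_i$, where $i=\lfloor N/2\rfloor$. Color $v_N$ red and all other nodes blue. The ends of a hypothesis and the observed colors determine the ends and length of each blue stretch, and hence the stretch itself. Thus the model is bounded. A long blue sequence has one hypothesis for each start in $\{v_1,\dots,v_i\}$ and each end in $\{v_i,\dots,v_{N-1}\}$. This gives $i(N-i)=\lfloor N^2/4\rfloor$ hypotheses. ∎

For this model the formulas of [1] give $2$ and $2(N-1)$. At $N=8$ a long blue sequence has $4>2$ hypotheses from $v_1$, and $16>14$ in all.

## 4. Encoding a Hypothesis

Throughout this section $G$ is bounded. A *block* is a subgraph in which any two nodes are joined by at most one path with a given label. Components are blocks by (F1).

A *row* of a block $B$ is a nonempty set $\{q: p\xrightarrow{z}q\text{ in }B\}$. A *column* is a nonempty set $\{p: p\xrightarrow{z}q\text{ in }B\}$. The word $z$ may be empty. A row and a column share at most one node, since two shared nodes would give two paths with the same ends and label.

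A *chain* is a sequence $B_1,\dots,B_n$ of node-disjoint blocks. A path $\pi$ *follows* the chain if it consists of a path in $B_1$, an edge, a path in $B_2$, and so on up to $B_n$. We fix a word $w_1\cdots w_T$ and write $\pi_\tau$ for the node of $\pi$ at time $\tau\in\{0,\dots,T\}$. Let $e_h$ and $\ell_h$ be the first and last times at which $\pi$ is in $B_h$.

An *anchor* $(S,s)$ consists of a nonempty set $S$ of nodes of a block $B$ and a time $s$. Its *forward cone* consists of the sets $U_\tau$, for $\tau\ge s$, reached from $S$ inside $B$ by reading $w_{s+1}\cdots w_\tau$. Its *backward cone* consists of the sets $W_\tau$, for $\tau\le s$, of nodes that reach $S$ inside $B$ by reading $w_{\tau+1}\cdots w_s$.

A *marking* of a forward cone gives a mark to each pair $(u,\tau)$ with $u\in U_\tau$, subject to two conditions:

1. Distinct nodes at the same time have distinct marks.
2. If the mark of $(u,\tau)$ occurs again at a time $\tau'>\tau$, then every power of $w_{\tau+1}\cdots w_{\tau'}$ labels a path in $B$ ending at $u$.

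Markings of backward cones are defined by reversing time and edges.

**Lemma 2.** *The assignment $(u,\tau)\mapsto(u,U_\tau)$ is a marking. There is also a marking in which the mark of $(u,\tau)$ is a nonempty subset of $U_\tau$.*

*Proof.* Put $z=w_{\tau+1}\cdots w_{\tau'}$. Condition 2 holds whenever $u$ lies in a set in which every node has a $z$-predecessor in the same set. If $U_\tau=U_{\tau'}$, then $U_\tau$ is such a set. This proves the first claim.

For the second, choose for each node of $U_{\tau+1}$ a *parent* among its $w_{\tau+1}$-predecessors in $U_\tau$. Order the sets $U_T,U_{T-1},\dots$ in turn, starting arbitrarily. In $U_\tau$, list first the nodes that have children, in the order of their first children, and then the remaining nodes. The parent of the $j$th node of $U_{\tau+1}$ is then among the first $j$ nodes of $U_\tau$.

Mark the $j$th node of $U_\tau$ by the set of the first $j$ nodes. Condition 1 is clear. If the same set occurs at times $\tau<\tau'$, then each of its nodes at time $\tau'$ has its ancestor at time $\tau$ in that set. This gives condition 2. ∎

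We make all arbitrary choices by a fixed rule, so that a marking depends only on the word and the anchor. The next lemma is a version of [4, Proposition 3].

**Lemma 3.** *Let $\pi$ follow the chain, and let $i<j$. Let $U$ be a marked forward cone in $B_i$ with $\pi_{\ell_i}\in U_{\ell_i}$, and let $W$ be a backward cone in $B_j$ with $\pi_{e_j}\in W_{e_j}$. If the mark of $(\pi_{\ell_i},\ell_i)$ occurs at time $\tau$ and $W_\tau=W_{\ell_i}$, then $\tau<e_j$.*

*Proof.* Suppose that $\tau\ge e_j$. Put $u=\pi_{\ell_i}$ and $z=w_{\ell_i+1}\cdots w_\tau$. Follow $\pi$ until time $e_j$, and then continue inside $B_j$ toward the anchor of $W$. This gives $u\xrightarrow{z}v$ for some $v\in W_\tau$.

Every node of $W_{\ell_i}$ has a $z$-successor in $W_\tau=W_{\ell_i}$. Hence every power of $z$ labels a path in $B_j$ starting at $v$. By condition 2, every power of $z$ also labels a path in $B_i$ ending at $u$. So $z^r$ labels at least $r$ paths, one for each choice of the copy of $z$ that crosses from $B_i$ to $B_j$. This contradicts boundedness. ∎

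The code will give each block $B$, of size $m$, a time $\sigma$ at which $\pi$ is in $B$. It will use a backward cone with anchor $(S^-,\sigma)$ and a forward cone with anchor $(S^+,\sigma)$. The nonempty sets in these cones lie in families $\mathcal F^-$ and $\mathcal F^+$. Each block is assigned one of three *modes* in advance.

- **Point mode.** Take $S^-=S^+=\{\pi_\sigma\}$. Let $\mathcal F^-$ be the columns and $\mathcal F^+$ the rows. Use the first marking of Lemma 2, and put $\mu=m$.
- **Forward mode.** Let $S^-$ be all of $B$. Let $S^+$ be the row reached at time $\sigma$ from the node and time at which $\pi$ entered $B$. Let $\mathcal F^-$ be all nonempty subsets of $B$, and $\mathcal F^+$ all nonempty subsets of rows. Use the second marking, and put $\mu=1$.
- **Backward mode.** This is the time reversal of forward mode.

Let $a^\pm=|\mathcal F^\pm|$, and let $g^\pm$ be the largest size of a member of $\mathcal F^\pm$. The number of marks is at most $b^\pm$, where $b^\pm=ma^\pm$ in point mode and $b^\pm=a^\pm$ otherwise. For each sign, put

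$$\alpha=\sqrt{(a+1)^2g^2+a^2b^2},\qquad \beta=(a+1)\sqrt{g^2+b^2}.$$

The *cost* of the block is

$$\psi(B)=\mu\,(\alpha^-\beta^++\beta^-\alpha^+)\le 2\mu\,\beta^-\beta^+. \tag{1}$$

**Theorem 4.** *For any choice of modes, a word labels at most $\prod_{h=1}^n\psi(B_h)$ paths that follow the chain $B_1,\dots,B_n$.*

*Proof.* Add a source node with edges to all original nodes, and a sink node with edges from all original nodes. Give these edges a new color, and add that color to both ends of the word. The model remains bounded. The new nodes form blocks $B_0$ and $B_{n+1}$, anchored at the first and last times. Each of their cones contains a single node at a single time.

*The tree.* Given $\pi$, we build a binary tree of intervals $(i,j)$, where $0\le i<j\le n+1$. Each interval has a *side*, L or R. The root is $(0,n+1)$, with side L. When $(i,j)$ is processed, the forward cone $U$ of $B_i$ and the backward cone $W$ of $B_j$ are already defined.

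Suppose that $(i,j)$ has side L. Its *tag* is the set $W_{\ell_i}$. Its *cut time* is the last time $\tau$ at which the mark of $(\pi_{\ell_i},\ell_i)$ occurs and $W_\tau$ equals the tag. Lemma 3 gives

$$\ell_i\le\tau<e_j.$$

If $j=i+1$, the interval is a leaf and $\tau=\ell_i$. Otherwise put $\sigma=\max(\tau,\ell_i+1)$. Then $\pi_\sigma\in B_h$ for some $i<h<j$. Anchor the two cones of $B_h$ at time $\sigma$, and split the interval into $(i,h)$ with side L and $(h,j)$ with side R. Call the split *immediate* if $\tau=\ell_i$. In that case $(i,h)$ is a leaf.

An interval with side R is treated by time reversal. Its tag is $U_{e_j}$. Its cut time is the first $\tau$ at which the mark of $(\pi_{e_j},e_j)$ occurs and $U_\tau$ equals the tag. It splits at $\sigma=\min(\tau,e_j-1)$, again into a left child with side L and a right child with side R. The split is immediate if $\tau=e_j$.

Each $h\in\{1,\dots,n\}$ is the site of exactly one split. The tags of its left and right children lie in $\mathcal F_h^-\cup\{\emptyset\}$ and $\mathcal F_h^+\cup\{\emptyset\}$, respectively. Number the members of these families $0,\dots,a_h^\pm$, giving $0$ to the anchor set and taking the others in a fixed order.

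Consider the child that has the same side as its parent. If the split is not immediate, this child's tag number is nonzero. Indeed, for side L the exit mark of $B_i$ occurs at the time $\tau=\sigma\ge e_h$. Lemma 3, applied to $(i,h)$, then shows that the child's tag differs from $S_h^-$. If the split is immediate, we write $0$ in place of this child's tag number. So $0$ in this position signals an immediate split, and it can occur only when the child is a leaf.

*The code.* For each $h\in\{1,\dots,n\}$, record the side of the interval split at $h$ and the tag numbers of its two children. In point mode, record $\pi_\sigma$ as well. For each leaf $(h,h+1)$, record its side and the following data:

- for side L, the mark of $(\pi_{\ell_h},\ell_h)$ and the position of $\pi_{e_{h+1}}$ in $W_{e_{h+1}}$;
- for side R, the position of $\pi_{\ell_h}$ in $U_{\ell_h}$ and the mark of $(\pi_{e_{h+1}},e_{h+1})$.

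Positions refer to a fixed order of the nodes.

*Decoding.* The sides determine the tree. An L-interval $(i,h)$ and an R-interval $(h,j)$ must be siblings, and the side of their parent is recorded at $h$. We therefore start from the leaves and merge such pairs until the root is reached.

We now work down from the root, whose tag is empty. For each interval $(i,j)$, given its two cones, we recover all edges of $\pi$ between consecutive blocks from $B_i$ to $B_j$, together with their times. By symmetry, assume side L.

The leftmost leaf $(i,i+1)$ then has side L, so its record supplies the exit mark of $B_i$. This mark and the tag determine $\tau$. A leaf whose tag number was overwritten takes $\tau$ from its parent instead. At a leaf we have $\ell_i=\tau$, the mark identifies the exit node, and the recorded position identifies the entry node.

At a split, the signal described above determines $\sigma$. In point mode both cones of $B_h$ are now known, and we decode both children. In forward mode the backward cone is known, so we decode the left child first. This reveals where and when $\pi$ entered $B_h$, and hence $S_h^+$. We then decode the right child. Backward mode uses the opposite order.

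Thus we recover the entry and exit nodes and times for every block. By the definition of a block, these determine $\pi$.

*Counting.* Fix the sides of the $n$ intervals that split. Put $(\varepsilon_h^-,\varepsilon_h^+)=(0,1)$ if the interval split at $h$ has side L, and $(1,0)$ otherwise. Group the record of the leaf $(h,h+1)$ with the tag numbers of the right child at $h$ and the left child at $h+1$. For $1\le h<n$, exactly one of these two children is the leaf itself. The number of possibilities for the group is therefore at most

$$(a_h^++\varepsilon_h^+)b_h^+\cdot(a_{h+1}^-+1)g_{h+1}^-\;+\;(a_h^++1)g_h^+\cdot(a_{h+1}^-+\varepsilon_{h+1}^-)b_{h+1}^-.$$

The two terms correspond to sides L and R of the leaf. By Cauchy–Schwarz, this sum is at most the product of two Euclidean norms, one belonging to each block. Each norm equals the corresponding $\alpha$ when $\varepsilon=0$, and $\beta$ when $\varepsilon=1$. The first and last leaves have only one possible side, and $B_0$ and $B_{n+1}$ contribute the factor $1$.

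So $B_h$ contributes at most $\mu\alpha^-\beta^+$ or $\mu\beta^-\alpha^+$, according to the side of the interval split there. Summing over these sides proves the theorem. ∎

## 5. Maximum Size of the Hypothesis Set

It remains to choose the modes. The useful fact is that a block cannot have both many subsets of rows and many subsets of columns.

**Theorem 5.** *Every bounded model on $N$ nodes satisfies $n_G^*\le14^N$.*

*Proof.* Let $B$ be a component of size $m$. Let $\mathcal A$ consist of all subsets of its rows, and $\mathcal B$ of all subsets of its columns. Members of $\mathcal A\cap\mathcal B$ have at most one node, so (F3) gives

$$|\mathcal A||\mathcal B|\le(m+1)2^m. \tag{2}$$

This is the inequality of [5]. Put $\rho=\min(|\mathcal A|,|\mathcal B|)$. Use forward mode if $\rho=|\mathcal A|$, and backward mode otherwise. One sign then has $a=b=2^m-1$ and $g=m$. The other has $a=b=\rho-1$ and $2^g\le\rho$.

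We claim that $\psi(B)\le14^m-1$. For $m=1$, the definition gives $\psi=4\sqrt{10}<13$. For $m=2,3,4$, inequalities (1) and (2) give the following.

| $m$ | $\rho$ at most | $\psi$ at most | $14^m-1$ |
|---|---|---|---|
| 2 | 3 | $24\sqrt{13\cdot5}<194$ | 195 |
| 3 | 5 | $80\sqrt{58\cdot20}<2725$ | 2743 |
| 4 | 8 | $256\sqrt{241\cdot58}<30300$ | 38415 |

For larger $m$, note that $g^2\le2^{g+1}-1\le2b+1$ for both signs, so $\beta\le(a+1)^2$. Hence

$$\psi\le2\cdot4^m\rho^2\le2(m+1)8^m.$$

The last expression is an integer smaller than $14^m$ when $m\ge5$. This proves the claim.

Every path follows the chain of components that it visits, and this chain is determined by its set of components. Theorem 4 now gives

$$n_G^*\le\prod_B\bigl(1+\psi(B)\bigr)\le14^N.\qquad∎$$

The standard description of polynomial growth by successive pumpable pairs [3] extends the bound to every trackable model.

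**Corollary 6.** *If $n_G(t)=O(t^d)$ for an integer $d\ge0$, then $n_G(t)\le14^N\binom{t+d}{d}$ for all $t\ge1$.*

*Proof.* Consider sequences $(p_1,q_1),\dots,(p_j,q_j)$ of pumpable pairs in which each $p_{i+1}$ is reachable from $q_i$. Repeating each pumping word $r$ times gives a word of length $O(r)$ that labels at least $r^j$ paths. Hence $j\le d$.

Let the *level* of $v$ be the greatest length of such a sequence for which $v$ is reachable from $q_j$, or $0$ if there is none. Levels do not decrease along edges, and no pumpable pair lies within one level. By (F2), the $N_i$ nodes of level $i$ induce a bounded model.

There are $\binom{t+d}{d}$ ways to divide $t$ consecutive times among the levels $0,\dots,d$. By Theorem 5, each division admits at most $\prod_i14^{N_i}=14^N$ paths. ∎

## 6. The Optimal Base for Single-Colored Models

Call a component of a single-colored weak model *mixed* if it contains at least two colors.

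We first need an observation about powers of one color $x$ in a bounded model. No path of $x$-edges can meet two different simple cycles of $x$-edges. Otherwise we could trade turns around one cycle for turns around the other, and obtain unboundedly many paths with the same label.

Now take a subgraph with $m$ nodes, and let $\Lambda$ be the least common multiple of the lengths of its simple $x$-cycles. An $x$-path has fewer than $m$ edges outside the cycle it meets, and has fewer than $m$ edges in all if it meets none. Hence $x^j$ and $x^{j+\Lambda}$ induce the same relation for $j\ge m$. The cycles are disjoint, so they have at most $\sqrt{2m}$ distinct lengths. The number of distinct relations induced by powers of $x$ is therefore at most

$$m+\Lambda\le\Gamma(m):=m+m^{\sqrt{2m}}=2^{O(m^{2/3})}. \tag{3}$$

**Lemma 7.** *Suppose that a mixed component of a bounded single-colored weak model has $m$ nodes, $r$ rows and $c$ columns. Then $(rc)^2\le2^{m+O(m^{2/3})}$.*

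*Proof.* Every row lies within one color class. Call a nonempty intersection of a column with a color class a *pure column*. The pure columns are exactly the rows of the component with its edges reversed. Every column is a singleton or the set of in-neighbors of a pure column. Singletons are pure columns, so $c\le2c'$, where $c'$ is the number of pure columns.

For each color $x$ in the component, let $m_x$, $r_x$ and $c_x$ count its nodes, rows and pure columns. All three numbers are positive. The argument for (2), applied within the color class, gives

$$r_xc_x\le(m_x+1)2^{m_x}. \tag{4}$$

Let $x$ and $x'$ be the colors with the largest and second largest numbers of rows. Every row of color $x$ arises by reading a power of $x$ from a singleton or from a row of another color. There are at most $m+mr_{x'}\le2mr_{x'}$ such starting sets. By (3), it follows that $r\le\Delta r_{x'}$, where $\Delta=2m(\Gamma(m)+1)$. In particular, $r^2\le\Delta^2r_xr_{x'}$.

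The reversed model is also bounded, so $(c')^2\le\Delta^2c_yc_{y'}$ for two distinct colors $y,y'$. Multiplying (4) over the set $\{x,x',y,y'\}$ gives

$$(rc)^2\le4\Delta^4(m+1)^4\,2^m.\qquad∎$$

**Theorem 8.** *Let $G$ be a bounded single-colored weak model in which no path meets more than $k$ mixed components, where $1\le k\le N$. Then*

$$\log_2n_G^*\le N+O\bigl(k^{1/3}N^{2/3}\bigr),$$

*with an absolute implied constant. For every $N$, some bounded single-colored model without mixed components has $n_G^*\ge2^{N-1}$.*

*Proof.* By (F1), an unmixed component is a single node or a simple cycle. The *itinerary* of a path lists the components it visits, together with its entry node in each unmixed one. Let $N_0$ be the number of nodes in unmixed components. An unmixed component of size $m$ offers $1+m\le2^m$ choices. So the number of itineraries is at most

$$2^{N_0}\sum_{j\le k}\binom Nj\le2^{N_0}(eN/k)^k.$$

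Fix the itinerary of some path. From each maximal stretch of consecutive unmixed components, form a subgraph $D$. It consists of these components and the edges from each one to the prescribed entry node of the next. Let $m$ be its number of nodes. We claim that $D$ is a block with $O(m^2)$ rows and columns.

Divide the stretch into maximal *segments* of one color. By the observation above, each segment contains at most one cycle. For a path in $D$ with given ends, the label determines the time spent in each segment. The path visits each intervening acyclic node once, so the time spent on each cycle is determined too. Its entry node on that cycle is known. Hence the path is unique, and $D$ is a block.

By (3), the powers of a segment's color induce at most $2m$ relations on that segment. A row of $D$ arises by applying one of them to a single node, namely the starting node or the entry node of the current segment. Likewise, a pure column lies in one segment, which is fixed by the number of color changes before the target node. It is the preimage under one of these relations of the target node, or of the in-neighbors of the next segment's entry node that lie in the segment. So there are $O(m^2)$ rows and pure columns, and hence $O(m^2)$ columns. This proves the claim.

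The subgraphs $D$ and the mixed components of the itinerary form a chain of at most $2k+1$ blocks. Use point mode throughout. For a block with $m$ nodes, $r$ rows and $c$ columns, (1) gives $\psi\le16m^3(rc)^2$. This is $2^{O(m^{2/3})}$ for each $D$. By Lemma 7, it is at most $2^{m+O(m^{2/3})}$ for each mixed component.

By concavity, the sum of $m^{2/3}$ over the blocks is at most $(2k+1)^{1/3}N^{2/3}$. Theorem 4 therefore gives

$$n_G^*\le2^{N_0}(eN/k)^k\cdot2^{N-N_0+O(k^{1/3}N^{2/3})}.$$

The upper bound follows because $k\log(eN/k)=O(k^{1/3}N^{2/3})$.

For the lower bound we use a standard one-color example. Take nodes $1,\dots,N$, all edges $i\to j$ with $i<j$, and a loop at $1$. The model is bounded by (F2). For $t\ge N$, each set of nodes containing $1$ is the node set of a hypothesis of length $t$. ∎

Thus, when $k=o(N)$, the largest hypothesis set has size $2^{N+o(N)}$. The components may have any size, and there may be any number of one-color cycles.

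## 7. Models Whose Only Cycles Are Loops

We return to edge-colored models and assume that every component has one node. The code of Section 4 allows an interval to split at any middle block, whatever its side. Here, once the ends of an interval are fixed, each middle node can serve only one of the two sides. This leads to a matrix inequality that can be solved directly.

**Theorem 9.** *A bounded model whose components all have one node satisfies $n_G^*\le(3+\sqrt3)^N$.*

*Proof.* Number the nodes $1,\dots,N$ in topological order. Add a node $0$ with edges of a new color to all original nodes. Add a node $N+1$ with edges of another new color from all original nodes. Give $0$ a loop of every color. No pumpable pair is created, so the model remains bounded.

Let $\Phi_p$ be the set of colors of the loop at $p$, empty if there is no loop. For $p<q$, let $H_{pq}$ be the largest number of paths from $p$ to $q$ labeled by one word over $\Phi_p$. Define $H'_{pq}$ in the same way, using words over $\Phi_q$. Set all other entries of $H$ and $H'$ to zero. Then $n_G^*\le H_{0,N+1}$.

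Let $S_{pq}$ be the set of nodes reachable from $p$ by words over $\Phi_p\cap\Phi_q$. It contains $p$, and by (F2) it does not contain $q$.

A word over $\Phi_p$ that leads from $p$ to $q$ therefore has a last letter outside $\Phi_q$. Classify its paths by the node $v$ reached just after that letter. The remaining letters lie in $\Phi_p\cap\Phi_q$, so $v\notin S_{pq}$. If $v=q$, the preceding node is smaller than $q$. With all sums restricted to $p<v<q$, this gives

$$H_{pq}\le1+\sum_vH_{pv}+\sum_{v\notin S_{pq}}H_{pv}H'_{vq}.$$

For a word over $\Phi_q$, use instead the node reached just before the first letter outside $\Phi_p$. This node lies in $S_{pq}$, so

$$H'_{pq}\le1+\sum_vH'_{vq}+\sum_{v\in S_{pq}}H_{pv}H'_{vq}.$$

Let $J$ be the strictly upper triangular matrix of ones. Adding the two inequalities gives $H+H'\le2J+HJ+JH'+HH'$ entrywise. Put $P=H+J$, $Q=H'+J$ and $\theta=2+\sqrt3$. Then

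$$(I-P)(I-Q)\ge I-4J+J^2=(I-\theta J)(I-\theta^{-1}J).$$

Each of the four factors has a nonnegative inverse, given by a finite geometric series. Multiply on the left by $(I-Q)^{-1}(I-P)^{-1}$ and on the right by $(I-4J+J^2)^{-1}$. We obtain

$$H\le(I-Q)^{-1}(I-P)^{-1}\le(I-4J+J^2)^{-1}\le\frac{1}{1-\theta^{-2}}\sum_{j\ge0}\theta^jJ^j.$$

Since $(J^j)_{0,N+1}=\binom N{j-1}$, it follows that $n_G^*\le5(1+\theta)^N$.

To remove the factor $5$, take $s$ copies of $G$. Join every node of each copy to every node of the next by an edge of a new color. This creates no pumpable pair, and some word now labels at least $(n_G^*)^s$ paths. Hence $(n_G^*)^s\le5(1+\theta)^{sN}$ for every $s$. Let $s\to\infty$. ∎

Models of this kind already exceed the lower bound of [4].

**Theorem 10.** *There are bounded edge-colored models on $N$ nodes, with all components of size one, such that $n_G^*=\Omega(\lambda^N)$, where $\lambda=(49+\sqrt{3242})^{1/5}>2.54$.*

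*Proof.* We describe the model by a program that maintains a set of *active* nodes, initially $\{0,1\}$. Each step has its own color and is of one of two kinds.

- Step $O_j$ *opens* the inactive node $j$. Its color has an edge to $j$ from every smaller active node.
- Step $C_j$ *closes* the active node $j$. Its color has an edge from $j$ to every larger active node.

In both cases the color also has a loop at every active node other than $j$. One round consists of

$$O_2\,O_3\,O_4\,C_1\,C_2\,O_5\,C_3\,C_4\quad\text{followed by}\quad O_1\,O_2\,C_0\,O_3\,O_4\,C_1\,C_2\,C_3\,O_6\,C_4.$$

It ends with active set $\{5,6\}$. Perform $s$ rounds, shifting all indices by $5$ each time. This uses $5s+2$ nodes.

Suppose that $(p,q)$ is pumpable. Then $p<q$, and each color of the pumping word has loops at both $p$ and $q$. On the path from $p$ to $q$, the first non-loop edge must come from opening a node $j$, and the last from closing a node $j'$. These nodes satisfy $p<j\le j'<q$, and both steps occur while $p$ and $q$ are active.

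Within a round, a node is closed between two active nodes only if the lower one is $0$ and the upper one is at most $5$. A node is opened between two active nodes only if the upper one is $5$ and the lower one is at least $0$. Hence $(p,q)$ is the pair $(0,5)$ of some round. While both are active, only $1$ and $2$ are opened between them, and only $3$ and $4$ are closed between them.

Every non-loop edge of the path therefore either ends in $\{1,2\}$ or starts in $\{3,4\}$. Such edges cannot lead out of $\{0,1,2\}$, so the path cannot reach $5$. This contradiction and (F2) show that the model is bounded.

Now read the colors in program order, and count the paths ending at each active node. Suppose that a round starts with counts $x$ and $y$ at nodes $0$ and $1$. The counts evolve as follows.

| After | Active nodes | Path counts |
|---|---|---|
| $O_2O_3O_4$ | $0,1,2,3,4$ | $x,\ y,\ x+y,\ 2x+2y,\ 4x+4y$ |
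| $C_1C_2O_5$ | $0,3,4,5$ | $x,\ 3x+5y,\ 5x+7y,\ 9x+12y$ |
| $C_3C_4$ | $0,5$ | $x,\ 20x+29y$ |
| $O_1O_2C_0O_3O_4$ | $1,2,3,4,5$ | $2x,\ 3x,\ 5x,\ 10x,\ 21x+29y$ |
| $C_1C_2C_3$ | $4,5$ | $29x,\ 40x+29y$ |
| $O_6C_4$ | $5,6$ | $69x+29y,\ 98x+29y$ |

Each round thus applies the positive matrix $\begin{pmatrix}69&29\\98&29\end{pmatrix}$. Its largest eigenvalue is $49+\sqrt{3242}>105.9>2.54^5$. Starting from $x=y=1$ gives the result for $N=5s+2$. Other values of $N$ are covered by adding isolated nodes. ∎

## 8. Summary

A strongly-connected trackable single-colored model on $N\ge4$ nodes has at most $\lfloor N^2/4\rfloor$ hypotheses, and one branching node suffices to attain this number. Transient nodes raise the maximum to an exponential. For bounded single-colored models with $o(N)$ mixed components on each path, the base of that exponential is exactly $2$.

For all bounded edge-colored models, or equivalently for finitely ambiguous automata, the base lies between $2.54$ and $14$. It is at most $3+\sqrt3$ when the only cycles are loops. We have not determined the exact base in these two classes. We also leave open whether base $2$ holds for all bounded single-colored models.
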